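# How Long Must a Covert Attacker Observe an Unknown Supervisor? Undecidability and a Complexity Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A supervised discrete-event system is *vulnerable* if some finite set of observations lets an adversary, who knows only the plant, build an attacker that is covert and damage-reachable against every safe supervisor consistent with them. We determine when vulnerability is decidable and how long the observed runs must be. The attacker sees the observable events but not the commands. It may replace or delete compromised readings, override attackable events and stall the loop. The answer depends on three sets: the compromised events, the unobservable attackable events, and the remaining unobservable controllable events. With one event in each set, vulnerability is undecidable and the required observation length has no computable bound. If some set is empty, the problem is PSPACE-, EXPSPACE-, 2EXPTIME- or 3EXPTIME-complete, according to which sets are empty. The worst-case observation length is then singly, doubly, doubly or triply exponential, respectively. The decidability boundary is the same for attackers that may not stall, and for the design of a secure supervisor that permits a required regular behavior.

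*Index terms:* Discrete-event system, covert attack, unknown supervisor, learning, undecidability, computational complexity

## I. Introduction

The synthesis of covert attackers against a known supervisor has been studied extensively [4]–[6]. Since an outsider rarely has the supervisor's model, Lin, Tai, Zhu and Su [2] proposed to replace it by a finite set of observed runs. Tai, Lin, Zhu and Su [1] solved the resulting synthesis problem when all controllable events are observable. Their solution relies on a least permissive supervisor consistent with the observations.

In [1] the observations are an input, and the adversary is advised to watch the system just long enough for synthesis to succeed. The owner of the system does not know what has been recorded, and needs to know whether *any* amount of watching is enough. The adversary needs to know how long to watch.

The closest work on the first question is that of Tai, Lin and Su [3] on covert learning attackers. It reduces security verification to attacker synthesis for the whole observable language, and extends the algorithm of [1] to regular sets of observations. We claim no novelty for that reduction, or for decidability under the assumption of [1]. We describe [3] from memory and use no result from it.

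Call a controllable event *hidden* if it is unobservable, and *protected* if the attacker cannot override it. Our contributions are the following.

- Vulnerability is undecidable, already for a one-state supervisor and eight events, with one hidden protected event, one hidden attackable event and one compromised event. No computable function of the system size bounds the required observation length.
- Removing any one of these three kinds of events restores decidability. For each case we give a sound and complete procedure, a matching hardness result, and the worst-case observation length (Table I).
- The same boundary governs attackers that may not stall the loop, and the existence of a secure supervisor that permits a required regular behavior.

**Table I.** The classification, for the model of Section III (stalling allowed)

| Hidden protected events | Hidden attackable events | Compromised events | Deciding vulnerability | Worst-case observation length |
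|---|---|---|---|---|
| no | no | yes or no | PSPACE-complete | exponential |
| no | yes | yes or no | EXPSPACE-complete | doubly exponential |
| yes | yes or no | no | 2EXPTIME-complete | doubly exponential |
| yes | no | yes | 3EXPTIME-complete | triply exponential |
| yes | yes | yes | undecidable (r.e.-complete) | no computable bound |

The proofs borrow several ideas. The question-and-answer game in the undecidability proof follows Peterson and Reif [7] and Pnueli and Rosner [8]. Our addition is to play it with a single attacker, which sees everything the supervisor receives, by making the unknown supervisor predict the play. The importance of the order of information among quantified strategies is known from strategy logic [9]. Belief constructions and privately guessed errors go back to Reif [10]. Part (a) of our Lemma C.1 is essentially a theorem of Haase and Piórkowski [11].

Section II fixes notation and Section III gives the models. Section IV presents the procedures and theorems, and Section V concludes. The longer proofs are in the appendices.

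## II. Preliminaries

The event set is $\Sigma=\Sigma_c\,\dot\cup\,\Sigma_{uc}=\Sigma_o\,\dot\cup\,\Sigma_{uo}$, and $P_o$ is the natural projection onto $\Sigma_o^*$. The set of commands is $\Gamma=\{\gamma\subseteq\Sigma\mid\Sigma_{uc}\subseteq\gamma\}$. The residual of a language $O$ is $O/w=\{x\mid wx\in O\}$.

Let $(Q,\Sigma,\xi,q_0)$ be a deterministic automaton with partial transition function. For $X\subseteq Q$, $\gamma\in\Gamma$ and $\sigma\in\Sigma_o$, put
$$R(X,\gamma)=\xi\big(X,(\gamma\cap\Sigma_{uo})^*\big),\qquad N(X,\gamma,\sigma)=\begin{cases}\xi(R(X,\gamma),\sigma)&\text{if }\sigma\in\gamma,\\ \emptyset&\text{otherwise.}\end{cases}$$
An uncontrollable unobservable event is *silent*. Nondeterministic choices in our plants are implemented by fresh silent events.

We use four classical facts.

- Alternating space $O(f)$ equals deterministic time $2^{O(f)}$, for $f(n)\ge\log n$ [12].
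- Universality of nondeterministic finite automata (NFAs) is PSPACE-complete [13].
- NPSPACE = PSPACE and NEXPSPACE = EXPSPACE [14].
- The monadic second-order (MSO) theory of the tree $\Sigma_o^*$ is decidable, and finiteness of a set is expressible in it [15].

**Notation.** Let $\exp_0(n)=n$ and $\exp_{j+1}(n)=2^{\exp_j(n)}$. In Table I, a function is $j$-fold exponential if, for large $n$, it lies between $\exp_j(n^{c})$ and $\exp_j(n^{c'})$ for some constants $c,c'>0$.

## III. Models of the components under attack

### A. Plant and supervisor

The plant is a finite automaton $G=(Q,\Sigma,\xi,q_0)$ with a set $Q_d$ of deadlocked damage states. A supervisor is a map $S:\Sigma_o^*\to\Gamma$. Its state estimates are
$$X_S(\varepsilon)=\{q_0\},\qquad X_S(w\sigma)=N(X_S(w),S(w),\sigma).$$
It *generates* the language $Obs(S)=\{w\mid X_S(w)\ne\emptyset\}=P_o(L(S/G))$. It is *safe* if no set $R(X_S(w),S(w))$ meets $Q_d$. Its monitor detects an attack when the received word leaves $Obs(S)$.

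For a prefix-closed language $O$, let $\mathcal S(O)$ be the set of safe supervisors with $O\subseteq Obs(S)$.

### B. Sensor-actuator attacker

The compromised events are $\Sigma_{s,a}\subseteq\Sigma_o$, and the attackable events are $\Sigma_{c,a}\subseteq\Sigma_c$. The hidden attackable and hidden protected events are
$$U_a=\Sigma_{c,a}\cap\Sigma_{uo},\qquad U_p=(\Sigma_c-\Sigma_{c,a})\cap\Sigma_{uo}.$$
An *edit* pairs an observable event with its report:
$$H=\{(\sigma,\sigma)\mid\sigma\in\Sigma_o-\Sigma_{s,a}\}\ \cup\ \big(\Sigma_{s,a}\times(\Sigma_{s,a}\cup\{\varepsilon\})\big).$$
A *history* is a word $h\in H^*$, and $out(h)$ is the concatenation of its reports.

An attacker $\mathcal A$ assigns to each history a *decision* $(\alpha(h),J(h))$. Here $\alpha(h)\subseteq\Sigma_{c,a}$ is the set of attackable events it enables, and $J(h)\subseteq H$ is the set of edits it completes. Its tree $T_{\mathcal A}$ is the least set that contains $\varepsilon$ and contains $h\eta$ whenever $h\in T_{\mathcal A}$ and $\eta\in J(h)$.

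If an event with no edit in $J(h)$ occurs, the loop stalls. An uncompromised event reaches the monitor even then. A decision is *non-stalling* if $J$ contains an edit of every observable event.

### C. Closed loop under attack

Let $\mu(h)=1$ if $h$ ends with a deletion, and $\mu(h)=0$ otherwise. No command is issued after a deletion. The plant therefore obeys $c_S(h)=cmd(S(out(h)),\alpha(h),\mu(h))$, where
$$cmd(\gamma,\alpha,0)=(\gamma-\Sigma_{c,a})\cup\alpha,\qquad cmd(\gamma,\alpha,1)=\Sigma_{uc}.$$
The possible plant states are
$$Y_S(\varepsilon)=\{q_0\},\qquad Y_S(h(\sigma,\sigma'))=N(Y_S(h),c_S(h),\sigma).$$

*Remark III.1.* This is the architecture of [1] written with maps. Stalling is possible there because the attacker controls the event *stop*. We adopt one convention: whether a compromised event can occur in the plant does not depend on the monitor. Read literally, the automaton $BT(S)^A$ of [1] blocks a compromised non-attackable event that the monitor does not expect. Table I refers to our convention. The undecidability proof works under either reading.

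**Example III.1.** Let $s,t,alarm$ be observable and uncontrollable, let $U_p=\{v_1,v_2\}$, and let $U_a=\{u_1,u_2\}$. The plant first executes $t\,v_i\,t$ or $s\,t\,v_i\,t$, for some $i\in\{1,2\}$. Then $u_i$ causes damage, while $u_{3-i}\,u_i\,alarm$ leads to a harmless deadlock. The deployed supervisor enables $v_1$ and no other controllable event. An attacker who knows this only has to enable $u_1$.

## IV. Verification of vulnerability to observation-assisted covert attackers

*Definition IV.1 (Covertness).* $\mathcal A$ is *exposed* to $S$ at $h\in T_{\mathcal A}$ if some edit $(\sigma,\sigma')$, with $\sigma\notin\Sigma_{s,a}$ or $(\sigma,\sigma')\in J(h)$, satisfies
$$N(Y_S(h),c_S(h),\sigma)\not\subseteq Q_d\quad\text{and}\quad out(h)\sigma'\notin Obs(S).$$
It is *covert* against $S$ if it is never exposed to $S$.

*Definition IV.2 (Damage-reachability).* A command $c$ is *damaging* at $Y\subseteq Q$ if $R(Y,c)$ or some $N(Y,c,\sigma)$ meets $Q_d$. $\mathcal A$ *damages* $S$ at $h\in T_{\mathcal A}$ if $c_S(h)$ is damaging at $Y_S(h)$. It is *damage-reachable* against $S$ if there is such an $h$.

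*Definition IV.3 (Success).* $\mathcal A$ is *successful for $O$* if it is covert and damage-reachable against every $S\in\mathcal S(O)$.

Let $S_0$ be the deployed supervisor, which is safe and finite-state. Put $O_\infty=Obs(S_0)$, and let $O_k$ consist of its words of length at most $k$.

*Definition IV.4 (Vulnerability).* $S_0$ is *vulnerable* if some attacker is successful for some finite prefix-closed $O\subseteq O_\infty$. Otherwise it is *secure*. The *observation length* $\ell$ is the least $k$ such that some attacker is successful for $O_k$.

Success is preserved when $O$ grows, so $S_0$ is vulnerable if and only if $\ell$ is finite.

**Problem 1.** Given $G$, $S_0$ and the event sets, of total size $n$, decide whether $S_0$ is vulnerable, and bound $\ell$ in terms of $n$.

Three properties follow directly from the definitions.

- **(P1)** Exposure and damage at $h$ depend only on the commands of $S$ at the prefixes of $out(h)$.
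- **(P2)** Enlarging the commands of $S$ preserves damage. Shrinking them preserves safety.
- **(P3)** Let $S|k$ agree with $S$ on words shorter than $k$ and issue $\Sigma_{uc}$ elsewhere. It is finite-state, and it generates the same words of length at most $k$ as $S$.

Thus, for finite $O$, if $S\in\mathcal S(O)$ defeats an attacker, so does $S|k$ for large $k$. Restricting Definition IV.3 to finite-state supervisors would not change Problem 1.

### A. Main idea

Covertness can always be tracked by a finite belief automaton. Damage-reachability is harder, because different consistent supervisors may need different damaging runs, and one attacker must provide them all. Emptying any one of the three sets removes this difficulty.

1. If $U_p=\emptyset$, one damaging run serves against all consistent supervisors.
2. If $\Sigma_{s,a}=\emptyset$, attacker and supervisor act on the same tree, and subtrees can be treated separately.
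3. If $U_a=\emptyset$, covert decisions never conflict, and one attacker dominates all others.

If no set is empty, the supervisor must make hidden choices that no observation reveals. The attacker must make mutually exclusive choices at histories that the supervisor cannot tell apart. The plant can then compare the two, which suffices to encode a Turing machine.

### B. Solution methodology

In Steps 1 and 3, $O$ is any nonempty regular prefix-closed subset of $O_\infty$, and $D$ is its finite set of residuals.

**Step 1: Description of the consistent supervisors**

Let $F_0$ consist of the pairs $(d,X)\in D\times 2^Q$ such that no string in $\Sigma_{uc}^*$ leads from $X$ to $Q_d$, and $X\neq\emptyset$ whenever $d\ne\emptyset$. Let $F_{j+1}$ consist of the pairs in $F_0$ for which some $\gamma\in\Gamma$ satisfies
$$R(X,\gamma)\cap Q_d=\emptyset,\qquad (d/\sigma,\,N(X,\gamma,\sigma))\in F_j\ \text{ for all }\sigma\in\Sigma_o.\tag{1}$$
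The sequence decreases, so it is constant from $\kappa=|D|\,2^{|Q|}$ on. Put $F=F_\kappa$. Call $\gamma$ *admissible* at $(d,X)$ if (1) holds with $F$ in place of $F_j$.

For $O=O_\infty$, the residual $O/w$ is determined by $X_{S_0}(w)$ and the state of $S_0$. Hence $\kappa$ is at most exponential, and $F$ is computable in exponential time.

*Proposition IV.1.*

(a) $S\in\mathcal S(O)$ if and only if $S(w)$ is admissible at $(O/w,X_S(w))$ for all $w$. Every admissible choice of commands on a prefix-closed set of words extends to a member of $\mathcal S(O)$.

(b) For $O=O_\infty$, every $S\in\mathcal S(O_{m+\kappa+1})$ agrees with some member of $\mathcal S(O_\infty)$ on all words of length at most $m$.

*Proof:* By induction on $j$, $(d,X)\in F_j$ if and only if some supervisor, started with estimate $X$, is safe and generates all words of $d$ of length at most $j$.

If $S\in\mathcal S(O)$, its part below $w$ thus witnesses $(O/w,X_S(w))\in F$, so its commands are admissible. Conversely, admissibility gives safety by (1) and consistency by the definition of $F_0$. The root pair is in $F$ because $S_0\in\mathcal S(O)$, and every pair in $F$ has an admissible command. This gives the extension property.

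In (b), $S$ witnesses $(O/w,X_S(w))\in F_\kappa$ for $|w|\le m+1$. Its commands on words of length at most $m$ are therefore admissible, and (a) applies. ∎

**Step 2: Passage to the whole observable language**

A successful attacker for $O_\infty$ has *horizon* $m$ if it damages each $S\in\mathcal S(O_\infty)$ at some $h$ with $|out(h)|\le m$.

*Theorem IV.1.* $S_0$ is vulnerable if and only if some attacker is successful for $O_\infty$. In that case, one with a finite tree exists. If one has horizon $m$, then $\ell\le m+\kappa+1$. The vulnerable instances are recursively enumerable (r.e.).

*Proof:* An attacker successful for a subset of $O_\infty$ is successful for $O_\infty$.

Conversely, let $\mathcal A$ be successful for $O_\infty$. The set $\mathcal S(O_\infty)$ is closed in the compact space $\Gamma^{\Sigma_o^*}$. By (P1), damage at a given history is an open condition. So finitely many histories suffice to damage all of $\mathcal S(O_\infty)$. They satisfy $|out(h)|\le m$ for some $m$, which can be taken to be any given horizon.

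Shrink the sets $J(h)$ so that only the prefixes of these histories remain. The resulting attacker has a finite tree and is still successful for $O_\infty$. By (P1) and Proposition IV.1(b), it is successful for $O_{m+\kappa+1}$.

Finally, an attacker with a finite tree can be tested against the finitely many admissible choices of commands up to its depth. Enumerating such attackers gives the last claim. ∎

**Step 3: Construction of the beliefs**

For $h\in T_{\mathcal A}$ and $w=out(h)$, the *belief* is $b(h)=(O/w,\mu(h),B(h))$, where
$$B(h)=\{(q,X_S(w),S(w))\mid S\in\mathcal S(O),\ q\in Y_S(h)\}.$$
The initial belief $b_0$ contains the triples $(q_0,\{q_0\},\gamma)$ with $\gamma$ admissible.

The successor of $b=(d,\mu,B)$ under $\alpha$ and an edit $(\sigma,\sigma')$ has residual $d/\sigma'$, and its bit records whether $\sigma'=\varepsilon$. For each $(q,X,\gamma)\in B$ and each $q'\in N(\{q\},cmd(\gamma,\alpha,\mu),\sigma)$, it contains:

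- the triple $(q',X,\gamma)$, if $\sigma'=\varepsilon$;
- otherwise, the triples $(q',X',\gamma')$ with $X'=N(X,\gamma,\sigma')$ and $\gamma'$ admissible at $(d/\sigma',X')$.

This update is exact. Indeed, by Proposition IV.1(a), any admissible $\gamma'$ can be installed at $w\sigma'$ without changing the earlier commands. For $O=O_\infty$, a belief has exponential size, and there are at most $\exp_2(n^{O(1)})$ beliefs.

Call a decision $(\alpha,J)$ *quiet* at $b$ if no successor under an edit in $J$, or under an edit of an uncompromised event, contains a triple $(q',\emptyset,\gamma')$ with $q'\notin Q_d$. An attacker is covert against all of $\mathcal S(O)$ if and only if all decisions in its tree are quiet.

Let $Win$ be the largest set of beliefs each of which has a quiet decision whose successors under $J$ all lie in $Win$. Call such decisions *good*. The covert attackers are exactly those that take only good decisions. The same holds for non-stalling attackers, if only non-stalling decisions are counted in the definitions of $Win$ and of good decisions.

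**Step 4: The decision procedures**

Take $O=O_\infty$. If $b_0\notin Win$, there is no covert attacker and $S_0$ is secure. Otherwise, use whichever of the following applies.

**Procedure 1** ($U_p=\emptyset$). Let $S^\downarrow(w)=\Sigma_{uc}\cup\{\sigma\in\Sigma_o\mid w\sigma\in O\}$. Form the graph on the pairs $(b,Y)$ whose edges are given by a good decision $(\alpha,J)$ and an edit in $J$, with $Y$ updated as $Y_{S^\downarrow}$. Answer "vulnerable" if $(b_0,\{q_0\})$ reaches a pair at which some good decision damages $S^\downarrow$.

**Procedure 2** ($\Sigma_{s,a}=\emptyset$). Identify edits with events. Compute the least set of *certificates* $(b,V)$ closed under the following rule.

Suppose $(\alpha,J)$ is quiet at $b=(d,0,B)$, and the successor $b_\sigma$ has a certificate $(b_\sigma,V_\sigma)$ for each $\sigma\in J$. Then $(b,V)$ is a certificate, where $V$ consists of the pairs $(X,Y)$ with $(d,X)\in F$ that pass this test: for every $\gamma$ admissible at $(d,X)$, with $c=cmd(\gamma,\alpha,0)$,
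$$c\text{ is damaging at }Y,\quad\text{or}\quad (N(X,\gamma,\sigma),N(Y,c,\sigma))\in V_\sigma\text{ for some }\sigma\in J.$$
Answer "vulnerable" if some certificate $(b_0,V)$ has $(\{q_0\},\{q_0\})\in V$.

**Procedure 3** ($U_a=\emptyset$). Let $\mathcal A^\uparrow$ take at each belief the good decision with the largest $\alpha$ and, for that $\alpha$, the largest $J$. Appendix A shows that it exists. Put
$$V_S(w)=\{(q,b(h))\mid h\in T_{\mathcal A^\uparrow},\ out(h)=w,\ \mu(h)=0,\ q\in Y_S(h)\}.$$
Solve the following game on the triples $(O/w,X_S(w),V_S(w))$. The supervisor must pick an admissible command under which no damage occurs at a history with output $w$. Its opponent picks the next letter. Answer "vulnerable" if the supervisor cannot play forever.

*Theorem IV.2.* The procedures are correct, and they give the following bounds, where $\ell$ refers to vulnerable instances.

1. If $U_p=U_a=\emptyset$, vulnerability is in PSPACE and $\ell\le\exp_1(n^{O(1)})$.
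2. If $U_p=\emptyset$, it is in EXPSPACE and $\ell\le\exp_2(n^{O(1)})$.
3. If $\Sigma_{s,a}=\emptyset$, it is in 2EXPTIME and $\ell\le\exp_2(n^{O(1)})$.
4. If $U_a=\emptyset$, it is in 3EXPTIME and $\ell\le\exp_3(n^{O(1)})$.

*Proof:* See Appendix A. ∎

**Example IV.1.** In Example III.1, a covert attacker cannot enable both $u_1$ and $u_2$ after the second $t$.

Suppose $s$ is not compromised. The attacker enables at most one event $u_i$ after $tt$, and at most one event $u_j$ after $stt$. The supervisor that enables only $v_{3-i}$ after $t$, and only $v_{3-j}$ after $st$, generates $O_\infty$ and escapes damage. So $S_0$ is secure.

Suppose $s$ is compromised. The attacker deletes $s$, enables $u_1$ if $s$ did not occur, and enables $u_2$ if it did. Every supervisor that generates $tt$ enables some $v_i$ after $t$, and is damaged in one of the two cases. So $\ell\le2$.

### C. Undecidability and lower bounds

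The next theorem repeats the second attack of Example IV.1 over unboundedly many rounds.

*Theorem IV.3.* From a Turing machine $M$ one can compute an instance with eight events, a one-state supervisor and $|U_p|=|U_a|=|\Sigma_{s,a}|=1$, such that:

1. if $M$ halts on the blank tape, a non-stalling attacker is successful for some $O_k$;
2. if any attacker is successful for $O_k$, then $M$ halts within $k$ steps.

*Proof:* See Appendix B. ∎

*Theorem IV.4.* In each of the first four rows of Table I, vulnerability is hard for the stated class. Moreover, there are vulnerable instances whose observation length has the stated order.

*Proof:* See Appendix C. ∎

*Theorem IV.5 (Classification).* For each pattern of emptiness of $U_p$, $U_a$ and $\Sigma_{s,a}$, Table I gives the complexity of vulnerability and the largest value of $\ell$ over vulnerable instances of size at most $n$.

*Proof:* The first four rows follow from Theorems IV.2 and IV.4. Theorems IV.1 and IV.3 give r.e.-completeness in the last row. A computable bound on $\ell$ would give a computable bound on halting times. ∎

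The boundary itself does not depend on stalling.

*Theorem IV.6.* Suppose attackers must be non-stalling. Vulnerability is decidable if one of $U_p$, $U_a$, $\Sigma_{s,a}$ is empty, and undecidable if each is a singleton.

*Proof:* See Appendix D. ∎

*Corollary IV.1.* Given a nonempty regular prefix-closed $L\subseteq L(G)$, consider the existence of a safe and secure finite-state supervisor $S$ with $L\subseteq L(S/G)$. This is decidable if one of the three sets is empty, and a solution is then computable whenever one exists. It is undecidable if each set is a singleton.

*Proof:* Consider the infimal supervisor for $L$ (cf. [16]),
$$S_L(w)=\Sigma_{uc}\cup\{\sigma\mid x\sigma\in L\text{ for some }x\text{ with }P_o(x)=w\}.$$
It is finite-state and permits $L$. Every $S$ that permits $L$ contains $S_L$ pointwise. So $S_L$ is safe if $S$ is. Also $Obs(S_L)\subseteq Obs(S)$, so $S_L$ is secure if $S$ is. It therefore suffices to test $S_L$. For undecidability take $L=L(S_0/G)$, for which $Obs(S_L)=Obs(S_0)$. ∎

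## V. Conclusions

In general, no algorithm can tell whether keeping a supervisor secret protects it against an adversary who observes for arbitrarily long. Undecidability needs a compromised event, a hidden attackable event and a hidden protected event together. Without one of them the problem is decidable, and Table I gives its cost.

For non-stalling attackers we have determined only the decidability boundary, and the exact complexities remain open. We have not treated attackers that see the commands or only part of $\Sigma_o$, or the damage-nonblocking goal.

## Appendix A: Proof of Theorem IV.2

By Theorem IV.1, it suffices to decide whether a successful attacker for $O_\infty$ exists, and to bound its horizon.

**Item 2.** Every $S\in\mathcal S(O)$ contains $S^\downarrow$ pointwise. By (P2), damaging $S^\downarrow$ damages all of them.

Conversely, fix $S\in\mathcal S(O)$ and put $S'(w)=S^\downarrow(w)\cup(S(w)\cap\Sigma_{uo})$. This supervisor is safe by (P2), and $X_{S'}(w)=X_S(w)$ for $w\in O$. So $S'\in\mathcal S(O)$. As $U_p=\emptyset$, it differs from $S^\downarrow$ only in attackable events, whence $c_{S'}=c_{S^\downarrow}$. A successful attacker therefore damages $S^\downarrow$, and yields a path as in Procedure 1.

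Given such a path, take a shortest one. Use its decisions at its pairs $(b,Y)$, and any good decision at other pairs. This attacker is successful, and its horizon is at most the number of pairs.

Since stalling is allowed, we may take $J$ to be a singleton along the path and empty at its end. Then only quietness has to be tested, and the path can be guessed in exponential space.

**Item 1.** Now $R(X,\gamma)$ does not depend on $\gamma$, and $S^\downarrow=S'$ generates exactly $O_\infty$. Along a shortest path, each $Y$ is nonempty and disjoint from $Q_d$. Covertness against $S^\downarrow$ then forces the reported word $w$ to lie in $O_\infty$. So it suffices to explore pairs with $Y\ne\emptyset$ and $w\in O_\infty$.

At such a pair, every $S\in\mathcal S(O_\infty)$ has $Y_S(h)=Y$ and $X_S(w)=X_{S_0}(w)=:X$. Thus $B$ is the product of $Y$, $\{X\}$ and the set of admissible commands. The pair is determined by $X$, $Y$, $\mu$ and the state of $S_0$, so there are only exponentially many such pairs.

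A command $\gamma$ is admissible here if and only if it contains $S^\downarrow(w)$ and no uncontrollable string leads from any $N(X,\gamma,\sigma)$ to $Q_d$. Indeed, for $w\sigma\in O_\infty$ the successor in (1) is that of $S_0$. For other $\sigma$ the residual is empty, and membership in $F$ is membership in $F_0$. Quietness can therefore be tested in polynomial space by enumerating $\gamma$.

**Item 3.** We claim that $(b,V)$ has a derivation of height $k$ if and only if there is an attacker tree of height $k$, started at $b$, with two properties:

- all its decisions are quiet;
- $V$ is exactly the set of pairs $(X,Y)$, with $(d,X)\in F$, from which it damages every supervisor that is admissible from $(d,X)$.

Argue by induction on $k$, matching the rule with the decision at the root. If $(X,Y)$ passes the test, every supervisor is damaged at the root or in some subtree. Suppose it fails the test for some $\gamma$. Each subtree $\sigma\in J$ then has an undamaged admissible supervisor. These act on disjoint sets of words, so together with $\gamma$ they extend to one undamaged supervisor. This proves the claim.

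Finite trees suffice by Theorem IV.1, so Procedure 2 is correct. There are $\exp_2(n^{O(1)})$ certificates and rule instances. This bounds both the running time and the height needed.

**Item 4.** As $U_a=\emptyset$, the successor under $(\sigma,\sigma')$ depends on $\alpha$ only through whether $\sigma\in\alpha$. The good decisions at $b$ therefore form a product, over $\sigma\in\Sigma_o$, of sets of options. An option consists of this bit and the edits of $\sigma$ in $J$. Options with the same bit are closed under union. Hence $\mathcal A^\uparrow$ is well defined, and it is covert.

Suppose a covert $\mathcal A$ damages $S$ at $h$. Then $Y_S(h)\ne\emptyset$, so $\mathcal A$ enabled each attackable event of $h$ when it occurred. By induction along $h$, we have $h\in T_{\mathcal A^\uparrow}$, with the same beliefs and the same sets $Y_S$. At $h$, the attacker $\mathcal A^\uparrow$ enables at least what $\mathcal A$ does. So $\mathcal A^\uparrow$ is successful if any attacker is.

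From $V_S(w)$ and $S(w)$, closure under deletion edits gives the pairs $(q,b(h))$ for all histories with output $w$. These determine whether damage occurs there, and they determine each $V_S(w\sigma)$. The game is thus well defined. By Proposition IV.1(a), the strategies that play forever are the undamaged members of $\mathcal S(O)$.

The game has $\exp_3(n^{O(1)})$ positions and is solved by repeatedly removing losing positions. If the opponent wins, it wins within that many rounds, which bounds the horizon. ∎

## Appendix B: Proof of Theorem IV.3

**The referee.** We may assume that $M$ is deterministic, has a one-way infinite tape, and halts only on cell 0, after which its configuration repeats.

Let $\Theta(k,i)\in\Delta$ be the content of cell $i\ge0$ at time $k\ge1$, including the state if the head is there. It is the blank $\square$ for $i\ge k$. With $\Theta(k,-1)=\square$, a local rule $\rho$ gives
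$$\Theta(k+1,i)=\rho\big(\Theta(k,i-1),\Theta(k,i),\Theta(k,i+1)\big).$$

Let $C=\Delta\cup\{end\}$ and $Z=(\{0,1\}\times C)^3$. A word over $Z$ consists of three streams, each a sequence of question bits with answers. Put $\pi_i=0^i1^\omega$. *Challenge $i$* is the triple of question strings $(\pi_i,\pi_{i+1},\pi_{i+2})$.

The referee is a deterministic finite automaton (DFA) over $Z$ with absorbing accepting and rejecting states. Let $c_1,c_2,c_3$ be the current answers and $c_1',c_2',c_3'$ the previous ones. The referee uses the first rule that applies.

1. If the questions so far are not a prefix of a challenge, accept.
2. At the first letter, reject unless each question 1 is answered by $\Theta(1,0)$ and each question 0 by $\square$.
3. If $c_1=c_2=c_3=end$, accept. As an exception, reject if $i=0$ and $c_1'$ does not contain the halting state.
4. Otherwise, reject unless no answer is $end$, $c_2=\rho(c_1',c_2',c_3')$ and, when $i=0$, $c_1=\rho(\square,c_1',c_2')$.

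Finite memory suffices, because the challenges are the words in $(000)^*(100)(110)(111)^\omega$, and the first letter shows whether $i=0$.

Let $f:\{0,1\}^+\to C$. A word over $Z$ is *truthful* for $f$ if each answer is $f$ applied to the questions so far in its stream. We say that $f$ *wins* if every infinite truthful word is accepted.

*Lemma B.1.* If $M$ halts at time $\tau$, some $f$ wins within $\tau+1$ letters. If $f$ wins and its truthful word for challenge 0 is accepted within $k$ letters, then $M$ halts before time $k$.

*Proof:* For the first claim, let $f(x)=\Theta(|x|,i)$ if $|x|\le\tau$ and $x$ has exactly $i$ leading zeros. Let $f(x)=end$ if $|x|>\tau$. Rules 2 and 4 never reject, and rule 1 or 3 accepts by letter $\tau+1$.

For the second claim, write $f(j,i)$ for the value of $f$ on the length-$j$ prefix of $\pi_i$. Challenges can be accepted only by rule 3, so there is a least $j^*$ at which some $f(j^*,i)$ equals $end$. Clearly $j^*\le k$, and $j^*>1$ by rule 2.

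No challenge is rejected, and none is accepted before $j^*$. By rules 2 and 4, $f(j,i)=\Theta(j,i)$ for all $j<j^*$. At $j^*$, either all or none of the three answers in a challenge are $end$. Consecutive challenges overlap, so all answers in all challenges are $end$. Rule 3 for challenge 0 shows that $\Theta(j^*-1,0)$ contains the halting state. ∎

**The plant.** The events $t$ (a tick), $s$ and $alarm$ are observable and uncontrollable. There are three silent events. We set $\Sigma_{s,a}=\{s\}$, $U_a=\{u\}$ and $U_p=\{v\}$. Number the elements of $C$ and of $Z$ from 1, and define the codes
$$\langle c\rangle=t^{c-1}u\,t^{|C|-c+1},\qquad [z]=t^{z-1}v\,t^{|Z|-z+1}.$$
From the initial state, $t$ leads to a *nominal part* and $ut$ leads to an *attack part*. Both proceed in rounds of $r=1+|C|+|Z|$ ticks.

- A nominal round is $t^{1+|C|}[z]$, for any $z\in Z$. At the start of a round, $s$ may occur instead and leads to a harmless deadlock.
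- The attack part first chooses $j\in\{1,2,3\}$ silently, and it stores the referee's state. A round is $s^x\,t\,\langle c\rangle[z]$, for any $x\in\{0,1\}$, $c\in C$ and $z\in Z$.
- Let $(x_j,c_j)$ be component $j$ of $z$. At the end of an attack round, the plant deadlocks harmlessly if $x\ne x_j$. Otherwise it feeds $z$ to the referee. It enters a damage state if $c\ne c_j$ or the referee accepts, and starts another round if not.
- After a prefix $t^{c-1}u\,t^{c'-c}$ of $\langle c\rangle$, with $c<c'\le|C|$, a second $u$ is possible. It is followed by $alarm$ and a harmless deadlock.

The supervisor $S_0$ always disables $u$ and nothing else. It is safe, and
$$O_\infty=t^*\cup\{t^{1+ir}s\mid i\ge0\}.$$
The event $s$ can occur only where $O_\infty$ expects it, so the argument below covers both readings in Remark III.1.

**Proof of claim 1.** Take $f$ from Lemma B.1, and put $k=1+(\tau+2)r$. The attacker deletes every $s$ and passes the other events. It enables $u$ initially. In each round $i\le\tau+1$, it enables $u$ only at the position that encodes $f(x_1\cdots x_i)$, where the bits record in which rounds it saw $s$. It never enables $u$ otherwise.

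Let $S\in\mathcal S(O_k)$. A nominal run is also a run of $S/G$, so its report is in $Obs(S)$. A run of the attack part never produces $alarm$, and cannot complete round $\tau+2$. Its report is therefore in $O_k$. So the attacker is covert.

The supervisor $S$ generates $t^{1+(\tau+1)r}$, and neither part can complete a round without $v$. So there are $z_1,\dots,z_{\tau+1}$ such that $S$, along $t^*$, enables $v$ at the position of $[z_i]$ in round $i$. As $s$ is deleted, these codes are available in the attack part whichever questions the plant produces.

If $z_1\cdots z_{\tau+1}$ is truthful, the referee accepts it, and we take $j=1$. Otherwise, let $j$ be a stream containing a false answer. The run that chooses $j$, produces the questions of stream $j$ and follows these codes reaches damage. So the attacker is successful.

**Proof of claim 2.** Let $\mathcal A$ be successful for $O_k$. For $\zeta\in Z^\omega$, let $S_\zeta$ always disable $u$, and enable $v$ exactly when the number of ticks received is the position of $[\zeta_i]$ in some round $i$. It is safe and generates exactly $O_\infty$.

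For $x=x_1\cdots x_i$, let $h_x$ be the history of
$$t\,s^{x_1}t^r\cdots s^{x_{i-1}}t^r\,s^{x_i}t$$
with every $s$ deleted. Let $f(x)$ be the least $c\in C$ such that $\mathcal A$ enables $u$ after $h_x$ and $c-1$ further ticks. If there is none, choose $f(x)$ arbitrarily.

Every damaging run under $\mathcal A$ and $S_\zeta$ has two properties.

- *Every $s$ in it is deleted.* A reported $s$ would be followed by the uncontrollable event $t$. The report would then leave $O_\infty$ before any damage, exposing $\mathcal A$.
- *Its answer to the questions $x$ is $f(x)$.* If the answer were $c'\ne f(x)$, then $f(x)<c'$. Another run with the same history could execute $u$ at both positions and then $alarm$, exposing $\mathcal A$.

Now let $\zeta$ be truthful for $f$. By (P3), $S_\zeta|k\in\mathcal S(O_k)$, so some run damages it. That run has at most $k$ rounds, and it is also a run under $S_\zeta$. It reads a prefix of $\zeta$, and its questions are those of its chosen stream. By the second property, its answers agree with that stream too.

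The damage must therefore come from acceptance by the referee. Thus $f$ wins within $k$ letters, and Lemma B.1 applies. ∎

## Appendix C: Proof of Theorem IV.4

An empty set among $U_p$, $U_a$, $\Sigma_{s,a}$ can be made nonempty by adding an event that labels no transition. It therefore suffices to treat the smallest pattern in each row.

### 1. Projection games

Let $W=W_0\times W_1$, and let $\mathcal N$ be a complete NFA over $W\times E\times Z$. With all three words of equal length, put
$$K=\{w\in W^*\mid \exists e\ \forall z:\ (w,e,z)\in L(\mathcal N)\}.$$
In each round, a defender picks a letter of $W_0$ and then a challenger picks a letter of $W_1$. The challenger wins when the play is in $K$.

*Lemma C.1.* Deciding whether the challenger wins is

(a) EXPSPACE-hard if $|W_0|=|E|=1$;

(b) 2EXPTIME-hard if $|E|=1$;

(c) 3EXPTIME-hard in general.

In the three cases, there are games of size polynomial in $m$ that the challenger wins, but in which the defender can survive $\exp_2(m)$, $\exp_2(m)$ and $\exp_3(m)$ rounds, respectively.

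*Proof:* We first treat games on *succinct automata*. Such an automaton has input alphabet $\Lambda_0\times\Lambda_1$ and state set $\Delta^{2^m}$. Its initial and final states are given by DFAs over $\Delta$. Its transitions on each letter are given by a DFA over $\Delta\times\Delta$. The game is played as above, and the challenger wins when a nonempty play is accepted.

For (a) and (b), take as states the configurations of a machine with space $2^m$. Its one-step relation is recognized by a small DFA. In (a) the machine is deterministic and $|\Lambda_0|=1$. In (b) it is alternating: the defender's letter resolves universal choices, and the challenger's resolves existential ones. In both cases the succinct automaton is deterministic, and the challenger wins if and only if the machine accepts.

For (c), take an alternating machine with space $L=2^{2^m}$, all of whose computations halt. Let halting configurations repeat. In each round the defender writes a cell symbol and a bit, and the challenger writes a bit. The symbols are read as consecutive configurations of length $L$. The bits at the last cell select the successor: the defender's bit at existential configurations, and the challenger's at universal ones.

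The automaton accepts if a rejecting state is written or if it finds a wrong symbol. It checks the first configuration directly. For later ones, it guesses a cell, stores the three relevant symbols and the selecting bits, and checks the symbol written $L$ rounds after that cell. This needs two counters modulo $L$ and a polynomial finite control. They fit in a word of length $2^m$, and DFAs can check increments and zero tests. The defender survives forever if and only if the machine accepts. As 3EXPTIME is closed under complement, this gives hardness.

For the durations, use deterministic machines that count through their tape and then accept in (a) and (b), or reject in (c). Increase $m$ by a constant if necessary.

We now pass to projection games. Write a transition from $P$ to $P'$ on $\lambda$ as the letter $\lambda$ followed by a *block*. The block lists $\mathrm{bin}(i)\,(P_i,P_i')$ for $0\le i<2^m$. The *transcript* of a run is the concatenation of these words.

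Let $Z=\{0,1\}$, and regard the 1s of $z$ as marks. An NFA of polynomial size, reading a word $x$ together with $z$, makes the following checks.

- It always checks the format, that each block starts at address $0^m$ and ends at its first address $1^m$, and the conditions given by the DFAs.
- If $z$ marks a single address bit, outside the last address of a block, it checks that the same bit of the next address obeys binary increment.
- If $z$ marks exactly two cells, in consecutive blocks, it either guesses a bit where their addresses differ, or checks that the second entry of the first cell equals the first entry of the second.

Thus $x$ is the transcript of an accepting run if and only if $(x,z)$ is accepted for all $z$.

Put $W_0=\Lambda_0$. A round in which the challenger plays a letter of $\Lambda_1$ contributes the pair of moves to $x$. In (a) and (b), the challenger may instead play a block symbol, which is added to $x$. In (c), it may instead pass, and the block symbol is read from $e$.

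A winning challenger in the succinct game wins here too. After each move it writes the block of the unique transition, or passes for the length of a block. A defender who survives $k$ rounds of the succinct game, with $k\le\infty$, survives $k$ rounds here by ignoring the rounds played outside $\Lambda_1$. ∎

### 2. Rows three and four

Take a game of type (b) or (c). At the start of a round, the plant state is $(\nu,\varphi,\psi)$. Here $\nu$ is a state of $\mathcal N$, and $\varphi,\psi$ are flags, initially true. A round consists of three events:

1. a hidden protected event $(a,\hat e,z)\in W_0\times E\times Z$;
2. an observable uncontrollable event $e\in E$;
3. an observable uncontrollable event $w\in W$.

Then $\mathcal N$ moves on $(w,\hat e,z)$. The flag $\varphi$ becomes false for good if the first component of $w$ is not $a$. The flag $\psi$ becomes false for good if $e\ne\hat e$.

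Two further events can occur at the start of a round.

- A hidden protected event $g$ leads to damage if $\nu$ is accepting. It leads to a state $trap$ if $\nu$ is not accepting and $\psi$ is true.
- An observable attackable event $hit$ leads to damage if $\varphi$ is true.

From $trap$, the event $hit$ leads to a harmless deadlock.

Put $\Sigma_{s,a}=\emptyset$ for type (b) and $\Sigma_{s,a}=E$ for type (c). In both cases $U_a=\emptyset$. The supervisor $S_0$ disables only $g$ and $hit$, so $O_\infty$ is the prefix closure of $(EW)^*$. Fix letters $a_0,e_0,z_0$.

*Suppose the challenger wins.* The attacker reports every letter of $E$ as $e_0$ and passes the other events. It enables $hit$ exactly after complete rounds whose true words $w,e$ satisfy $(w,e,z)\in L(\mathcal N)$ for all $z$.

Let $S\in\mathcal S(O_\infty)$. Exposure would require $hit$ to occur at $trap$. Then $S$ enables hidden letters $(a_i,e_i,z_i)$ along the report $e_0w_1e_0w_2\cdots$, and it enables $g$ at the end. Without attack, the plant could execute these hidden letters, produce that report, follow an accepting run on $(w,e,z)$ and execute $g$. This contradicts the safety of $S$. So the attacker is covert.

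By consistency, $S$ enables some hidden letter after each word $e_0w_1\cdots e_0w_i$. Fix one for each word. Their first components form a defender strategy, against which the challenger produces a play $w\in K$, with a witness $e$. The run with these hidden letters and true words $w,e$ keeps $\varphi$ true, and $hit$ causes damage. By Theorem IV.1, $S_0$ is vulnerable.

*Suppose a defender strategy $\delta$ survives $k\le\infty$ rounds.* We show that no attacker is successful for $O_{2k}$.

Let $S_\delta$ enable only the controllable event $(\delta(w),e_0,z_0)$ when the $W$-letters received form a word $w$ shorter than $k$, and none afterwards. Then $S_\delta\in\mathcal S(O_{2k})$. A successful attacker must damage it by $hit$, at a history $h$ with true words $w,e$, where $w$ conforms to $\delta$ and $|w|\le k$. So $w\notin K$, and $(w,e,z)\notin L(\mathcal N)$ for some $z$.

Let $S'$ enable the hidden letter $(a_0,e_i,z_i)$ in round $i\le|w|$, and a fixed hidden letter in later rounds. Let it enable $g$ exactly when the $W$-letters received form $w$, and no other controllable event. It is safe, because $(w,e,z)$ has no accepting run, and it generates exactly $O_\infty$.

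Under $S'$, the history $h$ has a run that keeps $\psi$ true and ends in a non-accepting state. This run continues with $g$ and $hit$, which exposes the attacker.

So $S_0$ is vulnerable if and only if the challenger wins. Also, $\ell>2k$ whenever the defender survives $k$ rounds. Lemma C.1 gives rows three and four.

### 3. Row two

Take a game of type (a), which the challenger wins if and only if $K\ne\emptyset$. A plant round is a hidden attackable event $z\in Z$ followed by an observable protected event $w\in W$. Then $\mathcal N$ moves on $(w,z)$.

At the start of a round, an observable protected event $g$ leads to damage if the state of $\mathcal N$ is accepting. A hidden attackable event $hit$ leads from the start of any round to $trap$. From $trap$, a silent event leads to damage, and $g$ leads to a harmless deadlock.

Here $U_p=\Sigma_{s,a}=\emptyset$. The supervisor $S_0$ disables only $g$ and $hit$, so $O_\infty=W^*$.

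Let $w\in K$. Every $S\in\mathcal S(O_\infty)$ generates $w$ by means of some word $z$, and $(w,z)$ has an accepting run. So $S$ must disable $g$ after $w$. The attacker that always enables $Z$, and enables $hit$ only after $w$, is therefore successful.

Conversely, a successful attacker for $O_k$ damages $S_0|k$ by $hit$, after some $w$ with $|w|\le k$. Suppose $(w,z)\notin L(\mathcal N)$ for some $z$.

Let $S'$ enable all of $W$ and never $hit$. From $Z$, let it enable only $z_i$ in round $i\le|w|$ and a fixed letter later. Let it enable $g$ only after $w$. It is safe and generates exactly $W^*$. The attacker still reaches $trap$ after $w$, since it controls all hidden events, and $g$ then exposes it.

Hence $w\in K$. So vulnerability is equivalent to $K\neq\emptyset$, and $\ell$ is at least the length of a shortest word of $K$. Lemma C.1(a) gives row two.

### 4. Row one

Let the plant be a complete NFA over a set $W$ of observable protected events. An observable attackable event $hit$ leads from non-accepting states to damage, and from accepting states to a harmless deadlock. No event is compromised, and $S_0$ disables only $hit$.

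Enabling $hit$ only after a rejected word is successful for $O_\infty=W^*$. Enabling it after an accepted word exposes the attacker to $S_0$. So vulnerability is equivalent to non-universality. Considering $S_0|k$ shows that $\ell$ is at least the length of a shortest rejected word.

A union of unary cycles, whose lengths are the first $m$ primes, can reject exactly the lengths congruent to $-1$ modulo all of them. It has size polynomial in $m$, and its shortest rejected word has length at least $2^m-1$. ∎

## Appendix D: Proof of Theorem IV.6

Undecidability follows from Theorem IV.3.

For decidability, let $Mem$ be the finite set of triples $(\mu,B,Y)$ with $B\subseteq Q\times2^Q\times\Gamma$ and $Y\subseteq Q$. This set does not depend on $O$. A *table* assigns to each reported word $w$ and each memory value a non-stalling decision, together with a next memory value for each edit. A table and an initial memory value define an attacker.

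We claim that if a non-stalling attacker is successful for a finite $O$, then so is one given by a table. If $\Sigma_{s,a}=\emptyset$, the word $w$ determines the history, and the claim is immediate.

If $U_p=\emptyset$ or $U_a=\emptyset$, use the attacker constructed in item 2 or item 4 of Appendix A, with good decisions required to be non-stalling. Those two constructions hold for every $O$ allowed in Step 1, and they do not use stalling. Their decisions and updates depend only on $(O/w,\mu,B,Y)$. This proves the claim.

The set $O$, a table and a supervisor are all labelings of the tree $\Sigma_o^*$ by fixed finite sets. The regular set $O_\infty$ is MSO-definable. So are the estimates $X_S$, which obey a local recursion.

For each memory value, deletion bit and plant state, consider the set of reported words at which that combination is reached. These finitely many sets form the least family closed under local rules, so they too are MSO-definable. Hence safety, consistency, exposure and damage are expressible.

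Vulnerability is therefore an MSO sentence: there are a finite prefix-closed $O\subseteq O_\infty$, a table and an initial memory value such that every safe supervisor consistent with $O$ is damaged without exposure. Its truth is decidable by [15]. ∎
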